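# ANCHOR-FREE PRIORS: MATCHING A GAUSSIAN PROCESS ON ALL SEPARATED ANCHOR SETS AT ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anchor matching reweights the prior of a finite neural network until its outputs at a chosen set of inputs follow a Gaussian process (GP). The resulting prior is tied to that set. We ask how well a single prior can serve every anchor set at once. Some minimum separation between anchors is necessary. At any fixed separation, and for targets that include all Matérn and squared-exponential GPs, we show that the smallest worst-case error of a ReLU network with width $W$ and $L$ hidden layers is $\exp(-\Theta(W^{4L}))$, in both total variation and KL divergence. This holds in every input dimension when $L\ge2$, and on an interval when $L=1$. By contrast, every prior with a centered Gaussian output layer has error at least of order $W^{-4L}$. On an interval, we also construct a one-hidden-layer network of random finite width that matches the GP exactly on every separated anchor set, and its width has the optimal tail $\exp(-\Theta(W^4))$. The constructions make the network's approximation error exactly Gaussian and absorb it into the target covariance.

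## 1 INTRODUCTION

A GP is a convenient way to state prior beliefs about a function, but the function law of a finite ReLU network is typically singular with respect to it (Burt et al., 2020). Anonymous (2027) therefore requires agreement only at a finite set of *anchors*. That work identifies the matching weight prior closest to a base prior, and proves that it exists at finite KL cost when the hidden features can have full rank at the anchors. Its guarantee concerns one anchor set, and moving an anchor changes the prior.

We ask whether the prior needs to know the anchors at all. Finitely many anchor sets can be matched through their union, given enough width. The family of all $\delta$-separated anchor sets is a continuum that covers the domain, so no rank argument applies to it. The usual alternative is to make the network close to the GP as a process, by a central limit theorem or by approximating sample paths. The known error bounds of that kind are polynomial in the width.

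The optimal error is far smaller. Let $T_A(w)$ be the network outputs on $A$, and let $\gamma_A$ be the GP marginal there. For fixed depth $L$, we prove

$$\inf_{\pi}\ \sup_{A\ \delta\text{-separated}}\ \mathrm{TV}\big(\gamma_A,\,T_{A\#}\pi\big)=\exp\big(-\Theta(W^{4L})\big).\tag{1}$$

The lower bound holds for all depths and input dimensions. The upper bound holds unless the network has one hidden layer and more than one input, a case we leave open.

Two facts drive the result. First, on separated anchors the target equals a smooth GP plus independent noise, even if its kernel has no noise term. Second, a smooth function can be rounded to a random network whose error at each input is exactly Gaussian. The rounding error can then serve as that noise. Rounding succeeds until the smooth component reaches size $W^{2L}$, which has probability $\exp(-\Omega(W^{4L}))$. An argument with two anchors shows that every prior fails on an event of comparable rarity.

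## 2 Methodology

We define the matching error (Section 2.1), extract a noise term from the target (Section 2.2), and realize that noise as a rounding error (Section 2.3). Section 2.4 combines these steps. All proofs are in Appendix A.

### 2.1 Setup

Let $\mathcal X=[0,1]^d$. Let $f_w:\mathcal X\to\mathbb R$ be a fully connected ReLU network with $L$ hidden layers of width $W$ and an affine output. Fix $\delta\in(0,1)$, and let $\mathcal A_\delta$ consist of all subsets of $\mathcal X$ whose points are at Euclidean distance at least $\delta$ from one another. For a stationary kernel $k$, put

$$T_A(w)=(f_w(a))_{a\in A},\qquad K_A=(k(a-a'))_{a,a'\in A},\qquad \gamma_A=\mathcal N(0,K_A).$$

The *uniform matching errors* of a weight prior $\pi$ are

$$\Delta(\pi)=\sup_{A\in\mathcal A_\delta}\mathrm{TV}(\gamma_A,T_{A\#}\pi),\qquad \Delta_{\rm KL}(\pi)=\sup_{A\in\mathcal A_\delta}\mathrm{KL}(\gamma_A\|T_{A\#}\pi).$$

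We define $\Delta(F)$ in the same way for any random function $F$.

**Assumption 1.** The covariance function $k$ is continuous and integrable on $\mathbb R^d$, and:

1. its Fourier transform $\hat k$ is positive everywhere;
2. $(1-\chi)k$ is a Schwartz function whenever $\chi\in C_c^\infty$ equals one near the origin;
3. $t\mapsto k(te_1)$ is not affine on $[\delta,1]$.

We assume this throughout. It covers Matérn kernels of every smoothness and squared-exponential kernels, with arbitrary lengthscales in each coordinate. Positive constants $c,C$ depend only on $k,\delta,d,L$ and may change between occurrences. In particular, $|A|\le C$ on $\mathcal A_\delta$.

Separation cannot be dropped. Along a line, each hidden layer multiplies the number of affine pieces by at most $W+1$, so the network has at most

$$P=(W+1)^L\tag{2}$$

pieces. Take anchors $te_1,(t+s)e_1,(t+2s)e_1$ with $t$ uniform on $[0,1/2]$. The second difference of the outputs vanishes with probability at least $1-4sP$, whereas the GP gives this event probability zero. Letting $s\to0$ shows that, without separation, every prior has worst-case error one.

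### 2.2 A hidden noise term

Separated anchors never reveal the values of $k$ on $0<|x|<\delta$. We may therefore change them.

**Proposition 1 (Hidden noise).** *There are $\eta>0$ and a centered GP $u$ on $\mathbb R^d$ with smooth paths such that, for every $A\in\mathcal A_\delta$,*

$$\gamma_A=\mathbb E_u\,\mathcal N\big((u(a))_{a\in A},\,\eta I\big).\tag{3}$$

*For every $m$ there are $c_m,C_m>0$ with $\Pr(\|u\|_{C^m([-1,2]^d)}>R)\le C_me^{-c_mR^2}$ for all $R>0$.*

Neither $u$ nor $\eta$ depends on $A$. The process $u$ is smooth even when the target is rough, which is why the Matérn smoothness does not enter the exponent in (1).

### 2.3 Rounding with exactly Gaussian error

A *step network* may use both ReLU units and units with activation $H(t)=\mathbf 1\{t>0\}$. A random step network is *regular* if, at each fixed input, almost surely no step unit has zero preactivation. Regularity will allow us to replace each step by two ReLUs with arbitrarily small error.

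**Proposition 2 (Gaussian rounding).** *Let $g\in C^{2L}[0,1]$ and $\sigma>0$. There is a regular random step network $F$ with $L$ hidden layers, of width at most*

$$C_L\big(1+(\|g\|_{C^{2L}}/\sigma)^{1/(2L)}\big),$$

*such that $F(t)\sim\mathcal N(g(t),\sigma^2)$ for every $t\in[0,1]$. The constant $C_L$ depends only on $L$.*

The width bound holds for every realization, so rounding has no failure probability of its own.

### 2.4 The anchor-free prior

Draw $u$, and cut $\mathcal X$ into cells of diameter less than $\delta$ by a randomly shifted grid. In each cell, independently round $u$ to a network with error variance $\eta$. For this we apply Proposition 2 to $O(W)$ Fourier modes and handle all remaining modes with one additional step unit. Separated anchors lie in different cells, so their rounding errors are independent, as (3) requires.

## 3 Theoretical Analysis

We give the optimal rate (Section 3.1), an exact construction on the interval (Section 3.2), and a lower bound for conventional priors (Section 3.3).

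### 3.1 Optimal uniform matching

**Theorem 1 (Optimal rate).** *Suppose $L\ge2$ or $d=1$. For all sufficiently large $W$,*

$$e^{-CW^{4L}}\le\inf_\pi\Delta(\pi)\le e^{-cW^{4L}},\qquad e^{-CW^{4L}}\le\inf_\pi\Delta_{\rm KL}(\pi)\le e^{-cW^{4L}}.$$

*The lower bounds hold for all $d,L,W\ge1$ and use only sets of two anchors. For any base prior $p_0$ with a positive Lebesgue density, the upper bound on $\Delta$ is achieved by a prior $\pi\propto e^hp_0$ with $h$ bounded.*

The width needed for uniform error $\varepsilon$ is therefore $\Theta((\log(1/\varepsilon))^{1/(4L)})$. No fixed width permits exact matching, even on pairs. The proof uses large weights and gives no useful bound on the range of $h$. On the interval, a second construction also controls the KL cost.

### 3.2 Exact matching and information cost

**Theorem 2 (Exact matching with random width).** *Let $d=L=1$.*

*(a) There is a random ReLU network $F$, of almost surely finite width $\mathsf W$, such that $(F(a))_{a\in A}\sim\gamma_A$ for every $A\in\mathcal A_\delta$ and*

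$$\Pr(\mathsf W>W)\le Ce^{-cW^4}.$$

*Every random one-hidden-layer ReLU network with these marginals has $\Pr(\mathsf W>W)\ge e^{-CW^4}$ for all $W\ge1$.*

*(b) For $\varepsilon\in(0,1/2)$, there are a width $W\le C(\log(1/\varepsilon))^{1/4}$ and a prior $\pi$ at that width with*

$$\Delta(\pi)\le\varepsilon,\qquad \mathrm{KL}\big(\pi\,\|\,\mathcal N(0,I)\big)\le C\log(1/\varepsilon).$$

Suppose that the training and test inputs together are $\delta$-separated, and that the likelihood depends only on the outputs at the training inputs. The prior in (a) then has exactly the GP's marginal likelihood and predictive law, although it was fixed before the inputs were known.

### 3.3 Gaussian output layers

**Theorem 3 (Polynomial barrier).** *Let $d,L,W\ge1$. Suppose that under $\pi$, given the hidden parameters and any auxiliary hyperparameters, the output weights and bias are centered and jointly Gaussian. Then*

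$$\Delta(\pi)\ge cW^{-4L}.$$

The law of the hidden parameters is unrestricted, and the output covariance may depend on them arbitrarily. Such priors need width at least $c\varepsilon^{-1/(4L)}$, exponentially more than the optimum in Theorem 1.

## 4 Related Work

**GP targets for finite networks.** The closest work is Anonymous (2027), which matches one prescribed anchor set. Flam-Shepherd et al. (2017), Tran et al. (2022), and Adams et al. (2026) fit weight priors to GP marginals, in the last case with Wasserstein bounds on a given finite set. Matsubara et al. (2021) approximate a target covariance using conditionally Gaussian weights. Ferko & Mutchler (2026) show that finite architectures cannot reproduce all correlation functions of certain fields. We know of no earlier optimal rate, over all priors, for matching on all separated sets.

**Quantitative Gaussian limits.** With independent Gaussian weights, the total variation distance to the infinite-width limit is of order $1/W$ under nondegeneracy conditions (Favaro et al., 2025; Celli & Peccati, 2025). Celli (2026) obtains higher polynomial orders by comparing with an Edgeworth expansion in place of the GP. Theorem 1 keeps the Gaussian target and improves on every polynomial rate. Theorem 3 shows that tuning a centered Gaussian output layer cannot do so.

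**Sources of the techniques.** Föllmer et al. (2000) construct non-Brownian processes with Brownian marginals of a given order. Our scalar rounding is the multishift coupler of Wilson (2000). Proposition 1 adapts the Fourier minorants used for kernel eigenvalue bounds (Narcowich & Ward, 1991) and sphere packing (Cohn & Elkies, 2003). Writing a sinusoid as an average of steps follows Barron (1993). Counting affine pieces and recursing on sawtooth functions are standard (Telgarsky, 2016; Yarotsky, 2017). Lemma A4 is related to sawtooth and zig-zag processes with prescribed stationary laws (Burdzy & White, 2004; Bierkens et al., 2019), but has a moving target and at most one turn.

## 5 Conclusion

One weight prior can match a GP on all separated anchor sets with error $\exp(-\Theta(W^{4L}))$, and no prior does better. Agreement at anchors is thus much cheaper than the known process-level approximations suggest. The results are asymptotic in width, and the constants can be poor for small $\delta$ or large $d$. They say nothing about joint behavior at distances below $\delta$. For $L=1$ and $d\ge2$ we prove only the lower bounds, because confining a subnetwork to a cell uses a second hidden layer.

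## A THEORETICAL DETAILS AND PROOFS

Write $\varphi$ for the standard normal density and $y_+=\max\{y,0\}$. Networks are added by placing them in parallel. Their depth is increased when needed using $y=y_+-(-y)_+$.

### A.1 The hidden noise term

*Proof of Proposition 1.* Choose an even probability density $\rho\in C_c^\infty$, supported in $\{|x|<\delta/2\}$, with $\hat\rho\ge0$. The convolution of a small even bump with itself will do. Then $\rho(0)>0$ and

$$0\le1-\hat\rho(\xi)\le|\xi|/2.\tag{4}$$

Write $\rho_\epsilon=\epsilon^{-d}\rho(\cdot/\epsilon)$. Choose $\Omega\ge1$ so large that $\beta=\Omega^2\rho+\nabla^2\rho$ satisfies $\beta(0)>0$. Its transform $\hat\beta=(\Omega^2-|\xi|^2)\hat\rho$ is at most $\Omega^2$, and is nonpositive for $|\xi|\ge\Omega$. Put $\tau=\min_{|\xi|\le\Omega}\hat k(\xi)/(2\Omega^2)>0$.

Split $k=k_0+k_1$ with $k_0=\chi k$, where the even cutoff $\chi$ is supported in $\{|x|<\delta/2\}$ and equals one near zero. Let $c_j$ be the supremum of $|\xi||\hat k_1(\xi)|$ over $2^{j-1}<|\xi|\le2^j$, or over $|\xi|\le1$ when $j=0$. Since $k_1$ is Schwartz, $c_j$ decays faster than any power of $2^{-j}$. Hence $\psi=\sum_{j\ge0}c_j\rho_{2^{-j}}$ is smooth and supported in $\{|x|<\delta/2\}$. By (4), $\hat\psi(\xi)\ge|\xi||\hat k_1(\xi)|/2$.

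For $0<\epsilon\le1/\Omega$, define the Schwartz function

$$\tilde k=k_1+k_0*\rho_\epsilon+\epsilon\psi-\tau\beta.$$

Its Fourier transform is

$$\big[\hat k(\xi)\hat\rho(\epsilon\xi)-\tau\hat\beta(\xi)\big]+\big[\hat k_1(\xi)(1-\hat\rho(\epsilon\xi))+\epsilon\hat\psi(\xi)\big].$$

The first bracket is nonnegative for $|\xi|\le\Omega$ because $\hat\rho(\epsilon\xi)\ge1/2$ there, and elsewhere because $\hat\beta\le0$. The second is nonnegative by (4). Thus $\tilde k$ is a covariance function.

We have $\tilde k=k$ on $\{|x|\ge\delta\}$, and $\tilde k(0)\to k(0)-\tau\beta(0)$ as $\epsilon\to0$. Fix $\epsilon$ such that $\eta=k(0)-\tilde k(0)>0$. Then $K_A=\tilde K_A+\eta I$ on $\mathcal A_\delta$, which gives (3) for $u\sim\mathrm{GP}(0,\tilde k)$. A GP with smooth covariance has a version with smooth paths, and Fernique's theorem gives the tail bound for each $C^m$ norm. □

### A.2 Gaussian rounding

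**Lemma A1 (Wilson, 2000).** *There is a random step function $Q:\mathbb R\to\mathbb R$, with jumps more than one unit apart, such that $Q(t)\sim\mathcal N(t,1)$ for every $t$. Each fixed $t$ is almost surely not a jump point.*

*Proof.* For $v\in(0,1)$, put $r(v)=\sqrt{-2\log v}$ and $I_v=(-r(1-v),r(v)]$. Then $|I_v|\ge r(1/2)>1$ and $\int_0^1\mathbf 1\{y\in I_v\}\,dv=e^{-y^2/2}$. Draw $v$ with density $|I_v|/\sqrt{2\pi}$, and draw $U$ uniformly on $[0,1]$. Let $Q(t)$ be the unique point of the lattice $|I_v|(U+\mathbb Z)$ in $t+I_v$. Given $v$, the error $Q(t)-t$ is uniform on $I_v$, so its unconditional density is $\varphi$. The jump points form a uniformly shifted lattice of spacing $|I_v|$. □

*Proof of Proposition 2.* We induct on $L$ and, by scaling, take $\sigma=1$. Let $N\ge1$ be the least integer with $N^{2L}\ge\|g\|_{C^{2L}}$. Cut $[0,1]$ by a uniformly shifted grid of mesh $1/N$. On a piece with left endpoint $t_0$, put $z=N(t-t_0)\in[0,1]$. Taylor's theorem gives

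$$g(t)=g(t_0)+\frac{g'(t_0)}Nz+\sum_{m=2}^{2L-1}N^{2L-m}b_mz^m+r(z),$$

where $|b_m|\le1$, $r(0)=0$, and $|r'|\le1$. Define, piece by piece,

$$a(t)=g(t_0)+\frac{g'(t_0)}Nz-2z,\qquad h(t)=r(z)+2z,\qquad \ell_m^\pm(t)=(\pm b_m)_+^{1/m}z.$$

On each piece, $a$ and $\ell_m^\pm$ are affine, $\ell_m^\pm\in[0,1]$, and $h$ is strictly increasing with values in $[0,3]$. With $g_m(y)=N^{2L-m}y^m$, we have the exact identity

$$g=a+h+\sum_{m=2}^{2L-1}\big(g_m\circ\ell_m^+-g_m\circ\ell_m^-\big).\tag{5}$$

The functions $g_m$ do not depend on the piece, and $\|g_m\|_{C^{2L-2}}\le(2L)!\,N^{2L-2}$.

Put $s=(4L-3)^{-1/2}$. By induction, take independent roundings $F_m^\pm$ of $g_m$ with variance $s^2$, depth $L-1$, and width $O_L(N)$. For $L=1$ the sum is empty and no induction hypothesis is used. With $Q$ independent of these and of the grid, set

$$F=a+sQ(h/s)+\sum_{m=2}^{2L-1}\big(F_m^+\circ\ell_m^+-F_m^-\circ\ell_m^-\big).$$

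Given the grid, (5) shows that $F(t)-g(t)$ is a sum of $4L-3$ independent $\mathcal N(0,s^2)$ variables. Hence $F(t)\sim\mathcal N(g(t),1)$.

The function $Q(h/s)$ has at most $1+3/s$ jumps per piece. Thus $a+sQ(h/s)$ and each $\ell_m^\pm$ are piecewise affine with $O_L(N)$ pieces. Away from its breakpoints, such a function is computed by one hidden layer with one ReLU per piece and one step per jump. Composition gives depth $L$ and width $O_L(N)$.

A fixed $t$ is almost surely not a grid point. Given the grid, $h(t)/s$ is almost surely not a jump point of $Q$, and each $F_m^\pm$ is evaluated at a fixed argument. Hence $F$ is regular. □

The next lemma handles the Fourier modes that are too numerous to round separately. For $\omega\in\mathbb Z^d$, write $\langle\omega\rangle=1+|\omega|_1$. For $h=\sum_\omega\hat h_\omega e^{i\omega\cdot x}$, put $\|h\|_*=\sum_\omega\langle\omega\rangle|\hat h_\omega|$. This norm is submultiplicative.

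**Lemma A2 (One unit rounds a small function).** *If $h$ is real and $\|h\|_*\le\epsilon\le1/4$, there is a regular random step network $F$ with at most one unit such that, for every $x\in\mathcal X$, the law of $F(x)$ is within $Ce^{-c/\epsilon^2}$ of $\mathcal N(h(x),1)$ in total variation.*

*Proof.* Let $g$ be real with $\|g\|_*\le1$, and write $g=\sum_\omega|\hat g_\omega|\cos(\omega\cdot x+\theta_\omega)$. On $\mathcal X$, the variable $\omega\cdot x$ ranges over an interval $[t_0,t_1]$ of length $|\omega|_1$. Apply to each cosine the identity

$$\psi(t)=\frac{\psi(t_0)+\psi(t_1)}2+\frac12\int_{t_0}^{t_1}\psi'(s)\,\mathrm{sign}(t-s)\,ds.$$

This expresses $g$ as a mixture, of total mass at most one, of the functions $\pm1$ and $\pm\mathrm{sign}(\omega\cdot x-s)$, with continuously distributed thresholds $s$. Divide any remaining mass equally between $+1$ and $-1$. Taking $g=(h/\epsilon)^j$ gives, for each $j\ge1$, a random sign function $b_j$ of this form with $\mathbb Eb_j(x)=(h(x)/\epsilon)^j$.

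Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $e^{ty-t^2/2}=\sum_jt^j\mathrm{He}_j(y)/j!$. Put $q_j=(2\epsilon)^j\mathrm{He}_j/j!$. For $j\ge1$,

$$|q_j(y)|\le e^{2\epsilon|y|+2\epsilon^2}-1,$$

which is less than one when $|y|\le1/(4\epsilon)$. The signed densities $\varphi(1\pm q_j)$ therefore have integral one and negative mass at most $Ce^{-c/\epsilon^2}$, uniformly in $j$. Let $Y_j^\pm$ have as densities their normalized positive parts. This changes each signed density, in $L^1$, by twice its negative mass.

Independently choose $j\ge1$ with probability $2^{-j}$. Let $F(x)$ equal $Y_j^+$ or $Y_j^-$ according to the sign $b_j(x)$, which takes one step unit. Up to $L^1$ error $Ce^{-c/\epsilon^2}$, the density of $F(x)$ is

$$\varphi(y)\Big(1+\sum_{j\ge1}2^{-j}q_j(y)\,(h(x)/\epsilon)^j\Big)=\varphi(y)e^{h(x)y-h(x)^2/2}=\varphi(y-h(x)).\qquad\square$$

### A.3 The upper bounds in Theorem 1

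**Rounding the smooth process.** Multiply $u$ by a fixed smooth cutoff that equals one on $\mathcal X$ and is supported in $(-1,2)^d$, and extend it $2\pi$-periodically. Put $m=8Ld$, and let $N$ be a large integer. By Proposition 1 and integration by parts, with probability at least $1-Ce^{-cN^{4L}}$,

$$|\hat u_\omega|\le N^{2L}\langle\omega\rangle^{-m}\quad\text{for all }\omega.\tag{6}$$

If (6) fails, output the zero network. Otherwise, condition on $u$.

There are at most $CN$ modes with $\langle\omega\rangle\le N^{1/d}$. Give them variances $\sigma_\omega^2$ proportional to $\langle\omega\rangle^{-d-1}$ with sum $\eta/2$, so that $\sigma_\omega^2\ge c\langle\omega\rangle^{-d-1}$. Each term $|\hat u_\omega|\cos(\omega\cdot x+\theta_\omega)$ is an affine map $\mathcal X\to[0,1]$ followed by a function of $C^{2L}$ norm at most $N^{2L}\langle\omega\rangle^{2L-m}$. Since $m\ge2L(d+2)+(d+1)/2$, Proposition 2 rounds it at variance $\sigma_\omega^2$ with width at most $C(1+N\langle\omega\rangle^{-d-1})$. These widths sum to at most $CN$.

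The sum $h$ of the remaining modes satisfies

$$\|h\|_*\le CN^{2L+(d+1-m)/d}\le CN^{-2L}.$$

Round it at variance $\eta/2$ by rescaling Lemma A2. Adding all these roundings, drawn independently, gives a regular step network $G$ of width at most $CN$. For every $x$, the conditional law of $G(x)$ is within $Ce^{-cN^{4L}}$ of $\mathcal N(u(x),\eta)$.

**Localization.** Take an independent, uniformly shifted cubic grid of side $\delta/(2\sqrt d)$. At most $C$ cells $D$ meet $\mathcal X$. Given $u$, draw independent copies $G_D$ of $G$, and set $F=\sum_D\mathbf 1_DG_D$. Separated anchors occupy distinct cells, so their values are independent given $u$ and the grid. Summing the one-point errors and using (3) yields

$$\Delta(F)\le Ce^{-cN^{4L}}.$$

We check that $F$ is a regular step network of depth $L$ and width at most $CN$. If $d=L=1$, it is piecewise affine with at most $CN$ pieces, and a fixed input is almost surely not a jump point.

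If $L\ge2$, let $V_D(x)$ count the defining inequalities of $D$ that $x$ violates. It is a sum of $2d$ first-layer step units and can be carried forward to layer $L-1$. Subtract $\Lambda V_D$ from every layer-$L$ preactivation of $G_D$, where $\Lambda$ exceeds their suprema in absolute value on $\mathcal X$. Replace the output bias $b$ of $G_D$ by $b(1-V_D)_+$. This computes $\mathbf 1_DG_D$ off the grid hyperplanes and preserves regularity.

**Removing the steps.** Replace each $H(t)$ by $(nt)_+-(nt-1)_+$, which at most doubles the width. The output at $x$ is unchanged on the event $E_n(x)$ that all step preactivations at $x$ exceed $1/n$ in absolute value. For each realization, the set of such $x$ is open in $\mathcal X$. By Fatou's lemma, $x\mapsto\Pr(E_n(x))$ is lower semicontinuous. These functions increase to one by regularity, and hence converge uniformly on the compact set $\mathcal X$. Since $|A|\le C$, the change in $\Delta$ tends to zero as $n\to\infty$.

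Taking $N=\lfloor cW\rfloor$ proves the total variation bound, using at most half the available width. The other half is used below.

**KL divergence.** Let $\{x_i\}$ be a finite $\delta/4$-net of $\mathcal X$ in the $\ell_1$ norm. Put

$$\phi_i(x)=(1-2|x-x_i|_1/\delta)_+,\qquad S=\sum_iZ_i\phi_i,$$

with independent standard normal $Z_i$. When $L\ge2$ or $d=1$, this is a network of width at most $C$, with fixed hidden parameters and output weights linear in $Z$. For each anchor of $A\in\mathcal A_\delta$, some $\phi_i$ is at least $1/2$ there and vanishes at the other anchors. The covariance $\Sigma_A$ of $S$ on $A$ therefore satisfies

$$I/4\preceq\Sigma_A\preceq CI.\tag{7}$$

Also $\eta I\preceq K_A\preceq CI$. Choose a constant $\lambda$ with $\lambda^2\Sigma_A\succeq K_A$ for all $A$. Comparing densities gives $\gamma_A\le C\,\mathcal N(0,\lambda^2\Sigma_A)$.

Given a prior with $\Delta\le\varepsilon$, mix in the law of $\lambda S$ with weight $\varepsilon$. The new anchor law $\nu$ satisfies $\mathrm{TV}(\gamma_A,\nu)\le2\varepsilon$ and $r=d\gamma_A/d\nu\le C/\varepsilon$. The quantity $r\log r-r+1$ is at most $(r-1)\log r$ for $r\ge1$, and at most $1-r$ for $r\le1$. Integrating against $\nu$ gives

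$$\mathrm{KL}(\gamma_A\|\nu)\le2\varepsilon\big(1+\log(C/\varepsilon)\big).$$

With $\varepsilon=e^{-cW^{4L}}$, this proves the KL upper bound.

**Bounded reweighting.** We first make the prior absolutely continuous.

**Lemma A3 (Perturbing the parameters).** *Let $F$ be a random ReLU network, possibly of random width, independent of $Z$. For $s,t\in(0,1]$, let $F_{s,t}$ be the network $F+sS$ with independent $\mathcal N(0,t^2)$ noise added to every parameter. Write $F_{s,t}=\tilde F+s\sum_iZ_i\tilde\phi_i$, where $\tilde F$ and $\tilde\phi_i$ do not involve $Z$. Put $D_t=\|\tilde F-F\|_\infty+\max_i\|\tilde\phi_i-\phi_i\|_\infty$. Then*

$$\Delta(F_{s,t})\le\Delta(F)+Cs^2+C\,\mathbb E\min\{1,D_t/s\}.$$

*Proof.* In dimension at most $C$, if $\Sigma\succeq\lambda I$, then

$$\mathrm{TV}\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)\le C\big(|\mu-\mu'|/\sqrt\lambda+\|\Sigma-\Sigma'\|/\lambda\big).\tag{8}$$

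This follows from Pinsker's inequality when $\|\Sigma-\Sigma'\|\le\lambda/2$, and is trivial otherwise. Convolution contracts total variation, so (8) with $\lambda=\eta$ gives $\Delta(F+sS)\le\Delta(F)+Cs^2$.

Now condition on $F$ and the parameter noise. Both $F+sS$ and $F_{s,t}$ are then Gaussian on $A$. If $D_t\le1$, their means differ by at most $CD_t$ and their covariances by at most $Cs^2D_t$. By (7), we may apply (8) with $\lambda=s^2/4$. Averaging proves the claim. □

Pad the network constructed above with zero units so that $F+sS$ has width $W$. Since $D_t\to0$ almost surely as $t\to0$, taking first $s$ and then $t$ small gives an absolutely continuous prior $\pi$ at an arbitrarily small increase in $\Delta$. Clipping $d\pi/dp_0$ to $[e^{-K},e^K]$ and normalizing gives bounded reweightings of $p_0$. They converge to $\pi$ in total variation as $K\to\infty$, which proves the last assertion of Theorem 1. □

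### A.4 Lower bounds

Rescale the output so that $k(0)=1$, and put $\kappa(t)=k(te_1)$. By Assumption 1, there is an interval $I\subset[\delta,1]$ on which $\kappa''$ has constant sign and $|\kappa''|\ge c_0>0$. If $\ell$ is piecewise affine with at most $P$ pieces, then

$$\big|\{t\in I:|\ell(t)-\kappa(t)|\le r\}\big|\le8P\sqrt{r/c_0}.\tag{9}$$

Indeed, $\ell-\kappa$ is convex or concave on each piece, so the set consists of at most two intervals there. On such an interval of length $l$, the second difference at the endpoints and midpoint has absolute value at least $c_0l^2/4$ and at most $4r$.

With $P$ as in (2), fix $r=\min\{1,c_0(|I|/(24P))^2\}$. Then $r\ge cW^{-2L}$, and the right side of (9) is at most $|I|/3$.

*Proof of the lower bounds in Theorem 1.* Suppose the total variation error is at most $\varepsilon$ on every pair $\{0,te_1\}$ with $t\in I$. Put $p=\Pr(|Z|\ge1/r)$ for a standard normal $Z$, and consider the events

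$$B_t=\big\{|f(0)|\ge1/r,\ \ |f(te_1)-\kappa(t)f(0)|\le1\big\}.$$

Under the GP, $f(te_1)-\kappa(t)f(0)$ is centered Gaussian, has variance at most one, and is independent of $f(0)$. Hence $B_t$ has GP probability at least $2p/3$.

For a network with $|f_w(0)|\ge1/r$, apply (9) to $\ell(t)=f_w(te_1)/f_w(0)$. It shows that $B_t$ occurs for at most a third of the values $t\in I$. Therefore

$$\frac23p-\varepsilon\le\frac1{|I|}\int_I\pi(B_t)\,dt\le\frac13\,\pi\big(|f_w(0)|\ge1/r\big)\le\frac13(p+\varepsilon).$$

Thus $\varepsilon\ge p/4\ge e^{-C/r^2}\ge e^{-CW^{4L}}$. Pinsker's inequality gives the KL lower bound. □

*Proof of Theorem 3.* Let $\theta$ denote the conditioning variables, and put $\varepsilon=\Delta(\pi)$. The conditional covariance $\ell_\theta(t)$ of $f_w(0)$ and $f_w(te_1)$ is an affine combination of last-layer features, so it has at most $P$ pieces. By (9) and Fubini's theorem, some $t\in I$ satisfies

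$$\Pr\big(|\ell_\theta(t)-\kappa(t)|>r\big)\ge2/3.\tag{10}$$

Let $K_\theta$ and $K$ be the conditional and target covariance matrices on $\{0,te_1\}$. Put $X_\xi=e^{-\xi^\top K_\theta\xi/2}$ and $x_\xi=e^{-\xi^\top K\xi/2}$. Testing the two anchor laws against $\cos(\xi\cdot z)$ and $\cos(\sqrt2\,\xi\cdot z)$ gives

$$|\mathbb EX_\xi-x_\xi|\le2\varepsilon,\qquad|\mathbb EX_\xi^2-x_\xi^2|\le2\varepsilon.$$

Hence $\mathbb E(X_\xi-x_\xi)^2\le6\varepsilon$.

On the event in (10), at least one of $\xi=(1,1)$ and $\xi=(1,-1)$ has $|\xi^\top(K_\theta-K)\xi|/2>r$. Since $\xi^\top K\xi/2\le2$, this forces $|X_\xi-x_\xi|\ge e^{-2}(1-e^{-r})\ge cr$. Summing over the two vectors gives $12\varepsilon\ge cr^2\ge cW^{-4L}$. □

### A.5 Exact matching on an interval

Exact matching requires continuous roundings. A *polygon* is a continuous piecewise affine function, and its *knots* are its interior breakpoints. A polygon on $[0,1]$ with $n$ knots $t_j$ is a ReLU network of width $n+1$, with units $x_+$ and $(x-t_j)_+$.

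**Lemma A4 (One turn suffices).** *Let $h\in C^2[0,l]$, where $l\le1/20$, $|h'|\le1/2$, and $|h''|\le1$. There is a random polygon $Y$, with slopes $\pm1$ and at most one knot, such that $Y(t)\sim\mathcal N(h(t),1)$ for every $t\in[0,l]$.*

*Proof.* Put $p_\pm(t,y)=\frac12(1\pm h'(t))\varphi(y-h(t))$. Differentiation gives

$$(\partial_t+\partial_y)p_+=-(\partial_t-\partial_y)p_-=J,\qquad J=\tfrac12\big[h''-(1-h'^2)(y-h)\big]\varphi(y-h).$$

Write $J=J^+-J^-$ for the positive and negative parts. Define a measure on paths with slopes $\pm1$ as follows.

- Paths with a minimum at $(t,y)$ have density $J^+(t,y)$.
- Paths with a maximum at $(t,y)$ have density $J^-(t,y)$.
- Straight paths $t\mapsto z\pm t$ have density $m_\pm(z)=p_\pm(0,z)-\int_0^lJ^\mp(s,z\pm s)\,ds$.

We check that $m_+\ge0$; the case of $m_-$ follows by reflection. Put $q(s)=p_+(s,z+s)$ and $\zeta(s)=z+s-h(s)$. Then $m_+(z)$ is $q(0)$ minus the total decrease of $q$, and

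$$\frac{q'}q=\frac{h''}{1+h'}-(1-h')\zeta.$$

If $|\zeta|>4$ throughout, then $q$ is positive and monotone, so its total decrease is at most $q(0)$. Otherwise $|\zeta|\le5$ throughout, so $|q'/q|\le10$ and $\int_0^l|q'|\le(e^{1/2}-1)q(0)<q(0)$.

The density of paths moving upward through $(t,z+t)$ is

$$m_+(z)+\int_0^tJ^+(s,z+s)\,ds+\int_t^lJ^-(s,z+s)\,ds=p_+(t,z+t).$$

Likewise, the downward density is $p_-$. Their sum is $\varphi(y-h(t))$, so the measure is a probability measure with the required marginals. □

**Lemma A5 (Forgetting the past).** *There is a random polygon $Y$ on $[0,1]$, with at most three knots, such that $Y(t)\sim\mathcal N(0,1)$ for every $t$ and $Y(0),Y(1)$ are independent. Its largest absolute slope has moments of all orders.*

*Proof.* Let $\tau$ be the $2$-periodic extension of $1-2|t|$ from $[-1,1]$. Put $X(t)=R\,\tau(U+t)$, where $U$ is uniform on $[0,2]$ and $R$ is the norm of an independent standard Gaussian vector in $\mathbb R^3$. The variable $\tau(U+t)$ is uniform on $[-1,1]$, as is one coordinate of a uniform point on the unit sphere. Hence $X(t)\sim\mathcal N(0,1)$.

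Let $X'$ be an independent copy. Since $X(1)=-X(0)$ and $X'(1)=-X'(0)$, the two paths meet. Let $Y$ follow $X$ until their first meeting and $X'$ afterward, and let $Y'$ do the reverse. By symmetry, $Y$ and $Y'$ have the same law. The pair $(Y(t),Y'(t))$ is a permutation of $(X(t),X'(t))$, so $Y(t)\sim\mathcal N(0,1)$. Finally, $Y(0)=X(0)$ and $Y(1)=X'(1)$ are independent. Each copy has at most one knot, the switch adds one, and the slopes are $\pm2R$ or $\pm2R'$. □

*Proof of Theorem 2(a).* Choose a smooth $\delta/2$-periodic function $\chi$ that equals zero on $[0,\delta/8]$ and one on $[\delta/4,3\delta/8]$. Condition on $u$, and put

$$\sigma=\sqrt{\eta/2},\qquad g_1=\chi u/\sigma,\qquad g_2=(1-\chi)u/\sigma.$$

Each $g_i$ vanishes on a periodic family of *windows* of length $\delta/8$. A whole window lies between any two separated anchors.

Fix $i$, and put $\lambda=1+\|g_i''\|_\infty^{1/2}$. On each window contained in $[0,1]$, use Lemma A5 with time rescaled. Divide the rest of $[0,1]$ into at most $C\lambda$ intervals of length at most $1/(20\lambda)$. On one with left endpoint $x_0$, apply Lemma A4 to

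$$h(t)=g_i(x_0+t/\lambda)-g_i(x_0)-g_i'(x_0)t/\lambda,$$

then restore the affine part and the time scale. Every piece has marginal $\mathcal N(g_i(x),1)$ at each of its points.

Join the pieces from left to right, drawing each from its conditional law given its initial value. The endpoint marginals agree, so every piece retains its law. This gives a polygon $Y_i$ with at most $C\lambda$ knots. By Lemma A5 and the Markov construction, the path after a window is independent of the path before it. The values of $Y_i$ on any $A\in\mathcal A_\delta$ are therefore mutually independent.

Take $Y_1,Y_2$ independent given $u$, and put $F=\sigma(Y_1+Y_2)$. By (3), $\Delta(F)=0$. The width is at most $C(1+\|u\|_{C^2}^{1/2})$, so Proposition 1 gives the upper tail bound.

Conversely, take any random network with $\Delta=0$, and replace it by zero when its width exceeds $W$. This gives a width-$W$ prior with $\Delta\le\Pr(\mathsf W>W)$, and the lower bound in Theorem 1 applies. □

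*Proof of Theorem 2(b).* Let $F$ be the network just constructed. Let $n$ and $w^*$ be the width and parameter vector of $F+sS$. The slopes of $F$ are bounded by a constant multiple of $1+\|u\|_{C^2}$ plus the slopes in the windows, and $F(0)$ is Gaussian. Hence $n$ and $|w^*|$ have moments of all orders, uniformly in $s\le1$.

Write the parameter noise in Lemma A3 as $t\zeta$. Since ReLU is Lipschitz and there is one hidden layer,

$$D_t\le C(1+|w^*|)\sum_{j=1}^{3n+1}\big(t|\zeta_j|+t^2\zeta_j^2\big),$$

so $\mathbb ED_t\le Ct$. Taking $s=c\varepsilon$ and $t=s^2$ gives $\Delta(F_{s,t})\le\varepsilon/2$.

Choose $W\le C(\log(1/\varepsilon))^{1/4}$ with $\Pr(n>W)\le\varepsilon/2$, and let $p_0=\mathcal N(0,I)$ at this width. If $n>W$, draw the weights from $p_0$. Otherwise use $F_{s,t}$, and draw each of the remaining $W-n$ units from $p_0$ conditioned to be inactive on $[0,1]$, an event of probability $3/8$. The resulting prior $\pi$ has $\Delta(\pi)\le\varepsilon$.

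For $t\le1$, we have $\mathrm{KL}(\mathcal N(\mu,t^2)\|\mathcal N(0,1))\le\log(1/t)+\mu^2/2$. Conditioning on $(n,w^*)$ and using convexity of KL divergence gives

$$\mathrm{KL}(\pi\|p_0)\le\mathbb E(3n+1)\log(1/t)+\tfrac12\mathbb E|w^*|^2+W\log(8/3)\le C\log(1/\varepsilon).\qquad\square$$
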